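# Selection from Robustness: Log-Adjusted Priors as Spike-and-Slab Priors without Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a continuous global-local prior can do the work of a spike-and-slab prior if nothing in it is tuned to the dimension. The answer lies in the tail of the local prior. In sparse linear regression, all log-adjusted priors with a half-Cauchy global scale lead asymptotically to the same posterior. After negligible coordinates are rounded to zero, it merges in total variation with a spike-and-slab posterior whose slab is log-uniform with weight $1/p$. This holds uniformly over signals of every size. With a slightly heavier hyperprior, the posterior contracts at the minimax rate, satisfies the oracle Bernstein–von Mises theorem, and selects normal means at the optimal threshold. We also find how many signals can be selected exactly under the best fixed hyperprior. The number is zero for the horseshoe and all other polynomial tails, about $p^{1/(1+\gamma)}$ for one logarithm, and of order $p/(\log p)^{1+\gamma}$ for two. Each further logarithm increases it, and the limit over all heavy-tailed priors is given by an integral test.

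## 1 Introduction

Continuous shrinkage priors are commonly presented as substitutes for spike-and-slab priors in the analysis of sparse signals (Carvalho et al., 2010). They take the global-local form
$$
\theta_j\mid \tau,u_j\sim N(0,\tau^2u_j),\qquad u_j\sim\pi_u,\qquad j=1,\dots,p, \tag{1}
$$
and in practice $\tau$ receives a default hyperprior such as the half-Cauchy. A well-chosen spike-and-slab prior does more than estimate at the minimax rate. When the signals are strong, its posterior finds their support and becomes the posterior of an oracle who knows it (Castillo et al., 2015). We ask whether the fully Bayesian model (1) can do the same.

Hamura, Irie and Sugasawa (2020) introduced the local priors
$$
\pi_u(u)\propto \frac{u^{a-1}}{(1+u)^{a+b}}\Big\{\prod_{k=1}^{L-1}\frac1{f_k(1+u)}\Big\}\frac1{f_L(1+u)^{1+\gamma}}, \tag{2}
$$
where $f_1(z)=1+\log z$, $f_{k+1}=f_1\circ f_k$ and $a,\gamma>0$. Without the logarithms, (2) is the beta-type family, which contains the horseshoe and requires $b>0$. With them, $b=0$ is allowed, and we then call the prior *log-adjusted* of depth $L$. Those authors showed that a doubly adjusted version degenerates to two point masses as $L\to\infty$. They suggested that such priors might be justified as continuous alternatives to variable selection priors, but left the behavior of the posterior open. The benefit of iterating was also unclear, since the leading terms of their posterior mean squared error do not depend on $L$.

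The known oracle results for continuous priors rely on tuning. Tang et al. (2018) let $\tau$ vanish at a prescribed rate. Song and Liang (2023) prove selection consistency and a Bernstein–von Mises theorem in regression when $\tau$ is calibrated to a negative power of $p$ and the signals are polynomially bounded. Adaptive choices of $\tau$ are known to give near-minimax contraction for normal means (van der Pas et al., 2017). On the other hand, Wakayama (2026) shows for orthogonal designs that the horseshoe posterior mean misses the oracle risk under the half-Cauchy hyperprior, and repairs this by a penalty $e^{-p\tau}$ that depends on $p$.

We prove that log-adjustment removes the need for tuning, at every finite depth. The fully Bayesian posterior merges with an explicit spike-and-slab posterior, with no lower or upper bound on the signals (Theorem 1). Under the half-Cauchy hyperprior the limit does not depend on $a$, $\gamma$ or $L$. With another fixed hyperprior, the posterior has the oracle properties (Theorems 2 and 3). Conversely, no fixed hyperprior gives a polynomial tail these properties, even for one signal, and each depth $L$ has a definite capacity (Theorem 4). Finally, some fixed heavy-tailed prior selects $s_p$ signals exactly if and only if $\sum_ps_p/p^2<\infty$ (Theorem 5). The iterated logarithms in (2) are the classical scale for approaching this boundary.

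Several earlier ideas are related to ours. Desgagné (2015) showed that logarithmic tails prevent outliers from influencing a scale parameter, and the same effect is at work here. Wakayama (2026) locates the global parameter by a balance between signals, nulls and hyperprior, as we do in a different regime. McCullagh and Polson (2018) classify sparse limits of priors by an exceedance measure. Our slab is the boundary member of their inverse-power family, and has the form of the normal-Jeffreys prior (Figueiredo, 2003). Automatic multiplicity adjustment through a hyperprior is discussed by Scott and Berger (2010).

Section 2 states the positive results, and Section 3 gives their limits. Section 4 discusses their scope. The proofs are collected in the Appendix.

## 2 Log-Adjusted Priors as Variable Selection Priors

### 2.1 The model and the priors

We observe
$$
y=X\theta^*+w,\qquad w\sim N(0,I_n),
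$$
where the $n\times p$ matrix $X$ has columns of unit norm. Let $S$ be the support of $\theta^*$, and let $\Theta_s$ be the set of all vectors with at most $s\ge1$ nonzero entries. Limits are taken as $p\to\infty$, and $n$, $X$ and $s$ may depend on $p$. We write $\Pi$ for the prior (1), including its hyperprior.

Let $\pi$ be the density of $\xi_j=\theta_j/\tau$. Let $h$ and $H$ be the density and distribution function of $\log|\xi_j|$. The local prior does not depend on $p$, and only its tail is restricted.

**(C1)** The density $h_0$ of $\frac12\log u_j$ is positive and continuously differentiable for large $t$. The function $th_0(t)$ is eventually nonincreasing, and $th_0'(t)/h_0(t)\to-(1+\rho)$ for some $\rho\ge0$.

The prior (2) with $b=0$ and fixed $a$ satisfies (C1). For $L=1$ we have $h_0(t)\asymp t^{-1-\gamma}$ and $\rho=\gamma$. For $L\ge2$ we have $\rho=0$ and
$$
h_0(t)\asymp\frac1{tD_L(t)},\qquad D_L(t)=\Big(\prod_{k=1}^{L-2}\log_kt\Big)(\log_{L-1}t)^{1+\gamma},
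$$
where $\log_k$ is the $k$-fold logarithm. The doubly log-adjusted priors and the heavy-tailed horseshoe of Womack and Yang (2019) also satisfy (C1).

For the global scale we write $\tau=\tau_0e^{-T}$, where $T$ has a density $g$ that does not depend on $p$. The reader may take $\tau_0=1$. We allow any $\tau_0$ with $|\log\tau_0|=O(\log p)$. This covers, for example, a fixed prior used with columns of norm $\sqrt n$ when $\log n=O(\log p)$.

**(C2)** The scale $\tau$ has a finite moment of some positive order. For some $q_0$, we have $g(t-x)\le e^{q_0x}g(t)$ for all $t$ and all $x\ge0$. For large $t$, the function $q(t)=-g'(t)/g(t)$ is positive and continuously differentiable, and $tq'(t)/q(t)\to\nu-1$ for some $0<\nu\le1$.

The half-Cauchy, half-normal, exponential and uniform priors on $\tau$ satisfy (C2) with $\nu=1$ and $q(t)\to1$. We also use two hyperpriors with more mass near $\tau=0$, both supported on $t>0$:
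$$
g(t)\propto\exp\{-(1+t)^\nu\},\quad 0<\nu<1, \tag{3}
$$
$$
g(t)\propto\exp\{-t/\log^2(e+t)\}. \tag{4}
$$
For (4), $\nu=1$ and $q(t)\sim(\log t)^{-2}$.

Let $t_p$ be the largest solution of $p\,h(t)/H(t)=q(t)$, and put
$$
\lambda_p=q(t_p)/p,\qquad N_p=t_p\,q(t_p).
$$
Here $\lambda_p$ will be the slab weight, and $N_p$ will bound the number of signals. We show in Appendix A1 that
$$
t_p=p^{\frac1{\rho+\nu}+o(1)},\qquad \lambda_p=p^{-\frac{1+\rho}{\rho+\nu}+o(1)},\qquad N_p\sim p\,t_ph_0(t_p)=p^{\frac\nu{\rho+\nu}+o(1)}. \tag{5}
$$
In particular, $N_p\asymp p/D_L(p)$ when $L\ge2$, for every hyperprior satisfying (C2).

The last condition concerns the design. Fix $0<\kappa\le1$. Put $K=\lceil C_0s\rceil$ if $\nu<1$, and $K=\lceil C_0s\log p\rceil$ if $\nu=1$. Here $C_0$ is a sufficiently large constant depending only on the prior and $\kappa$.

**(C3)** $K=o(N_p)$, and $\|Xv\|^2\ge\kappa\|v\|^2$ for all $v\in\Theta_{2K}$.

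This is the usual sparse eigenvalue condition, and it allows $p\gg n$.

### 2.2 Equivalence with a spike-and-slab posterior

A continuous posterior contains no exact zeros, so some rounding is needed for a comparison in total variation. Let $\varepsilon=p^{-2}$ and $\theta^\circ_j=\theta_j1\{|\theta_j|>\varepsilon\}$. The rounding moves both $\theta$ and $X\theta$ by at most $1/p$ in norm. Define the spike-and-slab measure
$$
\Pi^{\rm ss}(d\theta)=\prod_{j=1}^p\Big\{\delta_0(d\theta_j)+\lambda_p\frac{1\{|\theta_j|>\varepsilon\}}{2|\theta_j|}\,d\theta_j\Big\}. \tag{6}
$$
Its slab is improper, but its posterior is proper under our conditions.

**Theorem 1.** *Assume (C1)–(C3) and $K^2=o(N_p)$. Then*
$$
\sup_{\theta^*\in\Theta_s}E_{\theta^*}\big\|\Pi(\theta^\circ\in\cdot\mid y)-\Pi^{\rm ss}(\cdot\mid y)\big\|_{\rm TV}\to0 .
$$
*If $\tau$ is half-Cauchy, $\lambda_p$ can be replaced by $1/p$.*

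The supremum includes signals near the detection threshold, for which the posterior averages over many models. The theorem therefore matches posterior model probabilities as well as the distributions within models.

Under the half-Cauchy hyperprior, the limit involves no feature of the local prior and does not involve $\tau_0$. Even the pole at the origin is irrelevant, and the weight $1/p$ arises without being specified. For $L\ge2$, the condition $K^2=o(N_p)$ holds whenever $s\le p^{1/2-\delta}$ for some $\delta>0$.

The mechanism is a balance of three terms in the derivative of the log posterior of $T$.

- The hyperprior pulls $\tau$ upward with force $q(T)$.
- Each strong signal pulls it upward with force at most about $-h'(T)/h(T)$.
- The null coordinates push it downward with force about $p\,h(T)$.

The last quantity is also the expected number of coordinates per unit of $\log|\theta_j|$ near the noise level. For a polynomial tail, each signal exerts the constant force $2b$, and spurious coordinates must appear to balance it. Under (C1), each signal exerts a force of order $1/T$. The balance is then $p\,h(T)\approx q(T)$, and $h$ is nearly constant over all relevant scales. This gives (6).

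### 2.3 Oracle properties

The balance suggests that spurious coordinates disappear if $q(t)$ tends to zero. We use the condition
$$
q(t_p)\log p\to0, \tag{7}
$$
which holds for both (3) and (4). Let $\hat\theta_S$ be the least squares estimator on the true support.

**Theorem 2.** *Assume (C1)–(C3). There is a constant $C$ for which the following hold.*

1. *Uniformly over $\theta^*\in\Theta_s$, $\ E_{\theta^*}\Pi(\|\theta-\theta^*\|^2>CK\log p\mid y)\to0$.*

2. *Suppose that (7) holds. Uniformly over $\theta^*\in\Theta_s$ with $\min_{j\in S}|\theta_j^*|\ge C\sqrt{K\log p}$,*
$$
E_{\theta^*}\big\|\Pi(\theta^\circ\in\cdot\mid y)-N\big(\hat\theta_S,(X_S^\top X_S)^{-1}\big)\otimes\delta_{0,S^c}\big\|_{\rm TV}\to0 .
$$

With the hyperprior (3), $K\asymp s$. The first part then gives the rate $s\log p$, which is minimax when $\log(p/s)\asymp\log p$. The second part gives selection consistency and the oracle posterior. The signals may be arbitrarily large. The required signal strength $\sqrt{s\log p}$ is smaller by a factor $s$ than that for the normal approximation in Corollary 3.1 of the preprint of Song and Liang (2023), who also treat an unknown error variance.

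For normal means, selection succeeds at the optimal signal strength.

**Theorem 3.** *Let $X=I_p$, assume (C1), (C2), (7) and $K=o(N_p)$, and fix $\delta>0$. Uniformly over $\theta^*\in\Theta_s$ with*
$$
\min_{j\in S}|\theta^*_j|\ge(1+\delta)\Big\{\sqrt{2\log(1/\lambda_p)}+\sqrt{2\log s}\Big\},
$$
*we have*
$$
E_{\theta^*}\Pi\Big(\max_{j\notin S}|\theta_j|\le p^{-2},\ \min_{j\in S}|\theta_j|>1\ \Big|\ y\Big)\to1 .
$$

Under (4), $\log(1/\lambda_p)\sim\log p$. The threshold becomes $\sqrt{2\log p}+\sqrt{2\log s}$, which is the exact recovery boundary for all procedures (Butucea et al., 2018). Thus one fixed prior of depth two attains this boundary for every $s\le p/(\log p)^{3+\gamma}$.

## 3 The Limits of Exact Selection

### 3.1 The capacity of a local prior

In this section $X=I_p$. We call the prior (1) *fixed* if the distributions of $u_j$ and $\tau$ on $(0,\infty)$ do not depend on $p$. The distribution of $\tau$ is now arbitrary. For $\delta>0$, let
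$$
\mathcal O_\delta=\Big\{\theta:\ \|\theta_{S^c}\|\le\delta,\ \min_{j\in S}|\theta_j|>1\Big\}.
$$
We say that a prior *selects $s_p$ signals exactly* if, for every $\delta>0$, $E_{\theta^*}\Pi(\mathcal O_\delta\mid y)\to1$ uniformly over $\theta^*\in\Theta_{s_p}$ with $\min_{j\in S}|\theta_j^*|\ge\log p$. This is much weaker than the conclusion of Theorem 3.

**Theorem 4.** *The following hold for every fixed distribution of $\tau$.*

1. *If $\pi$ is regularly varying at infinity with index $-1-2b$ for some $b>0$, the prior does not select one signal exactly.*

2. *If (C1) holds, the prior does not select $8h^{-1}(1/p)$ signals exactly. Here $h^{-1}$ is the inverse of $h$ on its decreasing tail.*

Together with Theorem 3, this determines the capacity of each member of the family (2). Table 1 uses the hyperprior (4) for $L=1$ and (3) for $L\ge2$.

**Table 1.** Number of signals that can be selected exactly.

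| Local prior | Attained by some fixed hyperprior | Impossible for every fixed hyperprior |
|---|---|---|
| $b>0$, including the horseshoe | none | $s_p=1$ |
| $b=0$, $L=1$ | $s_p\le p^{1/(1+\gamma)}/(\log p)^3$ | $s_p\ge Cp^{1/(1+\gamma)}$ |
| $b=0$, $L\ge2$ | $s_p=o\{p/D_L(p)\}$ | $s_p\ge Cp/D_L(p)$ |

The first logarithm makes exact selection possible. The second extends it to $s_p=p^\vartheta$ for every $\vartheta<1$. Since $D_{L+1}=o(D_L)$, each further logarithm strictly increases the capacity.

### 3.2 The limit of the iteration

We next ask whether a different construction could go beyond all finite depths. Call the local prior *heavy-tailed* if $\pi(2x)\ge c\,\pi(x)$ for some $c>0$ and all $x>0$. This requires no regular variation, and it includes all priors of the form (2).

**Theorem 5.** *Let $1\le s_p\le p$, with $s_p/p$ nonincreasing. There is a fixed prior (1) with a heavy-tailed local prior that selects $s_p$ signals exactly if and only if*
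$$
\sum_p\frac{s_p}{p^2}<\infty .
$$

For $s_p=p/D_L(p)$, the series converges exactly when $\gamma>0$. This is also the condition for (2) to be proper. On the scale of iterated logarithms, the boundary of propriety is therefore the boundary of exact selection. In particular, no fixed heavy-tailed prior selects $p/\log p$ signals exactly.

## 4 Discussion

Log-adjusted priors are continuous alternatives to variable selection priors in a precise sense, and the depth need not tend to infinity for this to hold. Their tails keep the signals from inflating the global scale. The null coordinates are then free to drive that scale far below the noise level.

The results have several limitations. The error variance is known, and the shape $a$ is fixed, so the choice $a=1/p$ of Hamura et al. (2020) is not covered. We do not claim that the condition $K^2=o(N_p)$ in Theorem 1 is sharp. Theorems 4 and 5 concern fixed priors, and a hyperprior calibrated to $p$ can avoid them.

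We also make no claim about computation. The posterior places $\log(1/\tau)$ at the order of $t_p$, which is a power of $p$, so a sampler must work on the logarithmic scale. Theorem 1 shows that one may instead sample from the posterior under (6).

## References

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Annals of Statistics* 46, 1837–1875.

Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. *Biometrika* 97, 465–480.

Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Annals of Statistics* 43, 1986–2018.

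Desgagné, A. (2015). Robustness to outliers in location-scale parameter model using log-regularly varying distributions. *Annals of Statistics* 43, 1568–1595.

Figueiredo, M. A. T. (2003). Adaptive sparseness for supervised learning. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 25, 1150–1159.

Hamura, Y., Irie, K. and Sugasawa, S. (2020). Shrinkage with robustness: log-adjusted priors for sparse signals. arXiv:2001.08465.

McCullagh, P. and Polson, N. G. (2018). Statistical sparsity. *Biometrika* 105, 797–814.

Scott, J. G. and Berger, J. O. (2010). Bayes and empirical-Bayes multiplicity adjustment in the variable-selection problem. *Annals of Statistics* 38, 2587–2619.

Song, Q. and Liang, F. (2023). Nearly optimal Bayesian shrinkage for high-dimensional regression. *Science China Mathematics* 66, 409–442. Preprint arXiv:1712.08964.

Tang, X., Ghosh, M., Xu, X. and Ghosh, P. (2018). Bayesian variable selection and estimation based on global-local shrinkage priors. *Sankhyā A* 80, 215–246.

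van der Pas, S., Szabó, B. and van der Vaart, A. (2017). Adaptive posterior contraction rates for the horseshoe. *Electronic Journal of Statistics* 11, 3196–3225.

Wakayama, T. (2026). Oracle risk and inference on the error variance under adaptive Bayesian shrinkage. arXiv:2612.38493.

Womack, A. and Yang, Z. (2019). Heavy tailed horseshoe priors. arXiv:1903.00928.

# Appendix

Throughout, $p$ is sufficiently large. The constants $c,C>0$ may change from line to line and do not depend on $p$, $s$ or $\theta^*$. We write $N=N_p$ and $\lambda=\lambda_p$, and $\phi$ is the standard normal density. Standard facts on regular variation are taken from Bingham et al. (1987, Chapter 1).

## A1 Properties of the local prior

For any normal scale mixture, $h$ is the convolution of the law of $\frac12\log u_j$ with $k_0(z)=2e^z\phi(e^z)$. Hence $h$ is continuously differentiable and $0<h<1$.

**Lemma A1.** *Under (C1), as $t\to\infty$,*
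$$
h(t)\sim h_0(t),\qquad th'(t)/h(t)\to-(1+\rho),\qquad th(t)\log t\to0 .
$$
*Moreover,*
$$
h(x)\le C(1+|x-x'|)^Ch(x')\qquad(x\in\mathbb R,\ x'\ge0). \tag{A1}
$$

*Proof.* Write $h_0=h_1+h_2$, where $h_1$ is continuously differentiable, vanishes on a left half-line and equals $h_0$ on a right half-line. The contributions of $h_2$ to $h(t)$ and $h'(t)$ decay faster than exponentially.

Both $h_0$ and $-h_0'$ are regularly varying. So $h_1(t-z)/h_0(t)$ and $h_1'(t-z)/h_0'(t)$ tend to one, and for large $t$ they are bounded in absolute value by $C(1+|z|)^C$. Since $k_0$ has exponential tails, dominated convergence gives $h\sim h_0$ and $h'\sim h_0'$.

The third limit follows from $\int_{\sqrt t}^th_0\ge\frac12th_0(t)\log t$. For $x\ge0$, (A1) follows by integrating $|(\log h)'(t)|\le C/(1+t)$. For $x<0$, use $h(x)\le Ch(0)$. ∎

The function $h/(Hq)$ is thus eventually strictly decreasing and regularly varying with index $-(\rho+\nu)$. This gives the existence of $t_p$ and the estimates (5). By (C2), $q\le q_0$. We will also use
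$$
\lambda=h(t_p)/H(t_p),\qquad p\lambda\le q_0,\qquad N\le q_0t_p,\qquad N\log p=o(p).
$$

## A2 Localization of the global scale

Put $t=\log(\varepsilon/\tau)$ and $\ell(x)=\log(|x|/\varepsilon)$. The density of $t$ is $g_p(t)=g(t+t_0)$, where $t_0=\log(\tau_0/\varepsilon)=O(\log p)$. Given $t$, the coordinates are independent with density $h\{t+\ell(x)\}/(2|x|)$, and each lies in $[-\varepsilon,\varepsilon]$ with probability $H(t)$.

Define $J=[t_p/2,2t_p]$ and
$$
Z_p=\int H(t)^pg_p(t)\,dt,\qquad \mu_k(dt)=Z_p^{-1}H(t_p)^kH(t)^{p-k}g_p(t)\,dt .
$$
Note that $\mu_0$ is a probability measure. Let $\chi(t)=\max(t/t_p,t_p/t)$ for $t\ge\sqrt N$, and $\chi(t)=t_p+|t|$ otherwise.

For $t\ge\sqrt N$ and $\ell\ge-1$, the logarithmic derivatives of $h(t+\ell)$ and $H(t)$ are $O(1/t)$. Hence
$$
\frac{h(t+\ell)}{h(t_p+\ell)},\ \frac{H(t)}{H(t_p)}\in[\chi(t)^{-C},\chi(t)^C]\qquad(t\ge\sqrt N,\ \ell\ge-1). \tag{A2}
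$$
Using (A1) for the remaining $t$, we obtain
$$
h(t+\ell)\le\chi(t)^Ch(t_p+\ell)\le2\lambda\chi(t)^C\qquad(t\in\mathbb R,\ \ell\ge-1). \tag{A3}
$$

**Lemma A2.** *If $k,m\ge0$ are integers with $k+m=o(N)$, then $\int_{J^c}\chi^m\,d\mu_k\le e^{-cN}$. If $m=o(\sqrt N)$, then $\int_J\chi^{\pm m}\,d\mu_0\to1$.*

*Proof.* First consider $t\ge\sqrt N$. By (A2) we may take $k=0$, after increasing $m$ by $O(k)$. Let $e^{\Phi(v)}$ be the density of $v=\log(t/t_p)$ under $\mu_0$ on this region. Since $|q'(t)|\le C/t$,
$$
\Phi'(v)=N\{\alpha(v)-\beta(v)\}+O(\log p),\qquad \alpha(v)=\frac{p\,th(t)}{NH(t)},\quad\beta(v)=\frac{tq(t)}N .
$$
Here $\alpha(0)=\beta(0)=1$, and uniformly on the region $(\log\alpha)'=-\rho+o(1)$ and $(\log\beta)'=\nu+o(1)$.

For $v\le0$, the monotonicity in (C1) gives $\alpha\ge1/2$, and we have $\beta/\alpha\le e^{\nu v/2}$. For $v\ge0$, we have $\beta\ge1$ and $\alpha/\beta\le e^{-\nu v/2}$. Also, $\Phi(v)\ge\Phi(0)-C$ for $|v|\le N^{-1/2}$, so $e^{\Phi(0)}\le C\sqrt N$. Integrating $\Phi'$ now gives
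$$
e^{\Phi(v)}\le C\sqrt N\exp\{-cN\min(v^2,|v|)+C|v|\log p\}. \tag{A4}
$$
Since $\chi=e^{|v|}$, the contribution of $|v|>\log2$ is at most $e^{-cN}$.

Next consider $t<\sqrt N$. Because $\alpha\ge1/2$ for $v\le0$,
$$
\Big\{\frac{H(t)}{H(t_p)}\Big\}^{p-k}\le\Big\{\frac{H(\sqrt N)}{H(t_p)}\Big\}^{p/2}\le\exp\Big(-\frac N4\log\frac{t_p}{\sqrt N}\Big)\le e^{-cN\log p}.
$$
Karamata's theorem gives $-\log g(t)\sim tq(t)/\nu$. Therefore
$$
Z_p\ge H(t_p)^p\int_{t_p}^{t_p+1}g_p\ge H(t_p)^pe^{-CN}.
$$
The negative part of $T$ has an exponential moment by (C2), so $\int_{t<\sqrt N}\chi^mg_p\le p^{Cm}$. The contribution of this region is at most $\exp(-cN\log p+CN+Cm\log p)\le e^{-N}$. This proves the first assertion, and shows that $\mu_0(J)\to1$.

For the second assertion, substitute $v=x/\sqrt N$ in (A4). Dominated convergence gives $\int_J|\chi^{\pm m}-1|\,d\mu_0\to0$. ∎

Let $A=A(\theta)$ be the support of $\theta^\circ$. Under $\Pi$, the joint law of $(\theta^\circ,t)$ is
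$$
Z_p\prod_{j\in A}\frac{h\{t+\ell(\theta_j)\}}{h(t_p)}\ \mu_{|A|}(dt)\,\Pi^{\rm ss}(d\theta^\circ).
$$
Suppose that $|A|\le2K$, and divide the integrand by its value at $t=t_p$. By (A3) and Lemma A2, the integral over $J^c$ is then at most $e^{-cN}$. By (A2), the integral over $J$ lies between $\int_J\chi^{-CK}d\mu_0$ and $\int_J\chi^{CK}d\mu_0$. In particular it is at least $e^{-CK}$. Hence, uniformly on $\{|A|\le2K\}$,
$$
\Pi(t\notin J\mid\theta^\circ)\to0 . \tag{A5}
$$
If also $K^2=o(N)$, the law $\Pi^\circ$ of $\theta^\circ$ satisfies, uniformly on the same set,
$$
\frac{d\Pi^\circ}{d\Pi^{\rm ss}}(\theta^\circ)=\{1+o(1)\}Z_p\prod_{j\in A}\frac{h\{t_p+\ell(\theta_j)\}}{h(t_p)} . \tag{A6}
$$

## A3 Posterior concentration

The prior puts most of its mass on vectors that are not sparse, so these must be excluded by the likelihood. We do this at the scale of the $K$th largest null coordinate.

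Write $\Delta=\theta-\theta^*$. For $B\subset S^c$, $\omega\ge\varepsilon$ and $R\ge p$, let
$$
\mathcal A(B,\omega,R)=\big\{|\theta_j|>\omega/e\ \ (j\in B),\quad|\theta_j|\le\omega\ \ (j\notin S\cup B),\quad\|X\Delta\|\le R\big\}.
$$

**Lemma A3.** *Assume (C1)–(C3), and let $P$ be either $\Pi$ or $\Pi^{\rm ss}$. For each $\theta^*\in\Theta_s$ there is $\Lambda\in(0,\infty)$ such that, whenever $|B|\le K$,*
$$
P\{\mathcal A(B,\omega,R)\}\le\Lambda\{R(1+\omega)\}^{Cs}\{C\lambda\log(1+R/\omega)\}^{|B|}, \tag{A7}
$$
$$
P(\|\Delta\|_\infty\le2\varepsilon)\ge\Lambda p^{-Cs}. \tag{A8}
$$
*The constant $C$ does not depend on $C_0$.*

*Proof.* For $P=\Pi$, take
$$
\Lambda=Z_p\prod_{j\in S}\psi(\theta_j^*),\qquad\psi(x)=\frac{h\{\log(1+|x|)\}}{1+|x|}.
$$
Let $t'=\log(\omega/\tau)$. By (C2), its density is at most $(\omega/\varepsilon)^{q_0}g_p(t')$. Given $t'$, the constraint outside $S\cup B$ has probability $H(t')^{p-|S|-|B|}$.

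Condition also on the coordinates outside $S\cup B$. Their contribution to $X\Delta$ has norm at most $p\omega$. By (C3), the constraint $\|X\Delta\|\le R$ confines each $\theta_j$ with $j\in B$ to an interval of length $2R/\sqrt\kappa$. It confines each $\theta_j$ with $j\in S$ to within $D=(R+p\omega)/\sqrt\kappa$ of $\theta_j^*$. These coordinates are conditionally independent, so we bound their probabilities separately.

- For $j\in B$, (A3) bounds the density on $|x|>\omega/e$ by $\lambda\chi(t')^C/|x|$. The probability is at most $C\lambda\chi(t')^C\log(1+R/\omega)$.
- For $j\in S$, the probability is at most $\psi(\theta_j^*)\{D\chi(t')\}^C$. If $|\theta_j^*|\le2D$, this holds because $\psi(\theta_j^*)\ge D^{-C}$. Otherwise $|x|\asymp|\theta_j^*|$ and $|x|\ge\omega$ on the interval. Then (A3) and (A1) bound the density by $C\chi(t')^C(t_p+|\log\omega|)^C\psi(\theta_j^*)$, and $t_p+|\log\omega|\le D^C$.

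By Lemma A2,
$$
\int\chi^{C(s+|B|)}H^{p-|S|-|B|}g_p\le Z_pe^{C'(s+|B|)}.
$$
Since $(\omega/\varepsilon)^{q_0}\le\{R(1+\omega)\}^{2q_0}$, we obtain (A7).

For (A8), restrict $t$ to $J$ and the null coordinates to $[-\varepsilon,\varepsilon]$. This event has probability at least $Z_p/2$. For $j\in S$, require $\theta_j$ to have the sign of $\theta_j^*$, with $|\theta_j|-|\theta_j^*|\in[\varepsilon,2\varepsilon]$. By (A1), this has conditional probability at least $p^{-C}\psi(\theta_j^*)$.

For $P=\Pi^{\rm ss}$, take $\Lambda=\prod_{j\in S}(1+|\theta^*_j|)^{-1}$. The coordinates outside $S\cup B$ contribute at most $\{1+\lambda\log(\omega/\varepsilon)\}^p\le(\omega/\varepsilon)^{q_0}$. The bounds for the other coordinates hold directly from (6), with $\chi=1$ and $\psi(x)=1/(1+|x|)$. ∎

Let $r=C_1\sqrt{K\log p}$ for a large constant $C_1\ge4$, and note that $r=o(\sqrt p)$. Define
$$
\mathcal G=\big\{\theta:\ |A(\theta)\setminus S|<K,\ \|X(\theta^\circ-\theta^*)\|\le r\big\}.
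$$

**Lemma A4.** *Assume (C1)–(C3). For $P=\Pi$ and $P=\Pi^{\rm ss}$, the posterior is proper and $E_{\theta^*}P(\mathcal G\mid y)\to1$ uniformly over $\Theta_s$.*

*Proof.* Let $\mathcal L(\theta)=\exp(w^\top X\Delta-\|X\Delta\|^2/2)$ be the likelihood ratio, and put $\zeta=2\sqrt{\log p}$. Let $\mathcal E$ be the event that $\|X^\top w\|_\infty\le\zeta$ and that the projection of $w$ on the column space of $X$ has norm at most $p/4$. Its probability tends to one. On $\mathcal E$, (A8) gives
$$
\int\mathcal L\,dP\ge\Lambda p^{-Cs}/2. \tag{A9}
$$

*The number of null coordinates in $A$.* We have $E\mathcal L=1$. On $\mathcal E$, we also have $\mathcal L\le\exp(-\|X\Delta\|^2/4)$ whenever $\|X\Delta\|\ge p$. Hence
$$
E(\mathcal L1_{\mathcal E})\le\sum_{l\ge1}e^{-(l-1)^2p^2/4}\,1\{\|X\Delta\|\le lp\}.
$$
Replacing $R=p$ by $R=lp$ multiplies the right side of (A7) by at most $l^{Cs+K}\le l^p$. The sum over $l$ therefore costs at most a factor two.

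Suppose that $|A\setminus S|\ge K$, and let $B$ index the $K$ largest null coordinates. The smallest of their magnitudes lies in $(\omega_i/e,\omega_i]$, where $\omega_i=\varepsilon e^i$ for some $i\ge1$. Sum (A7) over $B$ and $i$, using $\binom pK\le(ep/K)^K$ and (A9). This gives
$$
E\{1_{\mathcal E}P(|A\setminus S|\ge K\mid y)\}\le p^{Cs}\sum_{i\ge1}(1+\omega_i)^{Cs}\Big\{\frac{Cp\lambda}K\log\Big(1+\frac p{\omega_i}\Big)\Big\}^K .
$$
There are at most $4\log p$ terms with $\omega_i\le p^2$, and for them the logarithm is at most $4\log p$. For the other terms it is at most $\omega_i^{-1/2}$, so they decay geometrically when $C_0$ is large. The whole expression is thus at most
$$
p^{Cs}\,(Cp\lambda\log p/K)^K .
$$
If $\nu<1$, the base is at most $p^{-c}$ by (5), and $K\ge C_0s$. If $\nu=1$, the base is at most $Cq_0/C_0$, and $K\ge C_0s\log p$. In both cases the bound is at most $p^{-s}$ for large $C_0$.

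*The size of the error.* On $\{|A\setminus S|<K\}$, put $x=\|X(\theta^\circ-\theta^*)\|$. On $\mathcal E$, (C3) gives
$$
w^\top X\Delta\le\zeta\|\Delta\|_1\le\zeta\big(x\sqrt{2K/\kappa}+1/p\big),\qquad\big|\|X\Delta\|-x\big|\le1/p .
$$
So $\mathcal L\le e^{-x^2/4}$ for $x>r$, if $C_1$ is large. Summing (A7) over $B$ with $\omega=\varepsilon$ gives
$$
P(|A\setminus S|<K,\ \|X\Delta\|\le R)\le\Lambda R^{Cs}\exp\{Cp\lambda\log(1+R/\varepsilon)\}\le\Lambda R^{C's}.
$$
On $\mathcal E$, the posterior probability of $\{|A\setminus S|<K,\ x>r\}$ is therefore at most
$$
\sum_{l\ge1}e^{-l^2r^2/4}\{(l+1)p\}^{Cs},
$$
which tends to zero for large $C_1$.

The same two summations show that $P(\|X\Delta\|\le R)$ is finite and grows polynomially in $R$. So the posterior is proper for every $y$. ∎

On $\mathcal E$ and for $\theta\in\mathcal G$,
$$
|\log\mathcal L(\theta)-\log\mathcal L(\theta^\circ)|\le(\zeta+r+1)/p\to0 . \tag{A10}
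$$
The set $\mathcal G$ is determined by $\theta^\circ$. Combining (A5), (A10) and Lemma A4, we obtain
$$
\sup_{\theta^*\in\Theta_s}E_{\theta^*}\Pi(t\notin J\mid y)\to0 . \tag{A11}
$$

## A4 Proof of Theorem 1

By Lemma A4 and (A10), it suffices to show that $d\Pi^\circ/d\Pi^{\rm ss}$ is constant on $\mathcal G$ up to a uniform factor $1+o(1)$.

On $\mathcal G$ we have $\|\theta^\circ-\theta^*\|\le r/\sqrt\kappa\le p$. Consider the factors in (A6).

- If $j\in A$ and $|\theta_j^*|\le2p$, then $0\le\ell(\theta_j)\le4\log p$. The factor is $1+O(\log p/t_p)$.
- If $|\theta_j^*|>2p$, then $j\in A$ throughout $\mathcal G$, and $|\ell(\theta_j)-\ell(\theta_j^*)|\le\log2$. The factor equals its value at $\theta_j^*$ times $1+O(1/t_p)$.

There are at most $2K$ factors, and $K\log p/t_p\to0$. This proves the first assertion.

For the half-Cauchy hyperprior, $q(t)=\tanh t$. Replacing $\lambda$ by $1/p$ changes the measure (6) by a factor between $1$ and $(\tanh t_p)^{-p}$. The latter tends to one by (5). ∎

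## A5 Proof of Theorem 2

Part 1 follows from Lemma A4 and (C3).

For part 2, assume $\min_{j\in S}|\theta_j^*|\ge2r/\sqrt\kappa$. Then $S\subset A$ on $\mathcal G$. By Lemma A4, (A10) and (A11), we may restrict to $\theta\in\mathcal G$ and $t\in J$, and replace $\mathcal L(\theta)$ by $\mathcal L(\theta^\circ)$. All bounds below are uniform in $t\in J$, so we can work conditionally on $t$.

Let $F_t$ be the log prior density of $\theta_S$ given $t$. On the ball $\|\theta_S-\theta_S^*\|\le r/\sqrt\kappa$, its partial derivatives are at most $2/|\theta_j|\le2/r$ in absolute value. It is therefore Lipschitz there with constant $2\sqrt s/r\le1/\zeta$. Extend it from the ball to $\mathbb R^S$ with the same constant.

*The true model.* Let $\Sigma=(X_S^\top X_S)^{-1}$, let $\phi_\Sigma$ be the $N(0,\Sigma)$ density, and let $V\sim N(\hat\theta_S,\Sigma)$ given $y$. We use the Gaussian concentration inequality: a $\sigma$-Lipschitz function $F$ of a standard normal vector satisfies $Ee^{x(F-EF)}\le e^{x^2\sigma^2/2}$ (Boucheron et al., 2013, Theorem 5.5). With Jensen's inequality, it gives
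$$
\operatorname{Var}\Big\{\frac{e^{F_t(V)}}{E(e^{F_t(V)}\mid y)}\ \Big|\ y\Big\}\le e^{2/(\kappa\zeta^2)}-1\to0 .
$$
Hence the law proportional to $\phi_\Sigma(\theta_S-\hat\theta_S)e^{F_t(\theta_S)}$ is within $o(1)$ of $N(\hat\theta_S,\Sigma)$ in total variation. Restricting it to $\mathcal G$ removes a fraction $o_P(1)$ of its mass, because
$$
E\|X_S(V-\theta_S^*)\|^2=2|S|=o(r^2).
$$
This proves the required approximation conditionally on $A=S$.

*Larger models.* Let $A=S\cup B$ with $1\le k=|B|<K$. Write $X_B\theta_B=X_Sd+v$, where $v$ is orthogonal to the columns of $X_S$. By (C3),
$$
\kappa(\|d\|^2+\|\theta_B\|^2)\le\|v\|^2.
$$
Up to a factor that does not depend on $\theta$ or $B$,
$$
\mathcal L(\theta^\circ)\propto\phi_\Sigma(\theta_S-\hat\theta_S+d)\exp(w^\top v-\|v\|^2/2).
$$
Shifting $\theta_S$ by $d$ changes $F_t$ by at most $\|v\|/(\zeta\sqrt\kappa)$. Also, $h(t+\ell)/H(t)\le C\lambda$ for $t\in J$ and $\ell\ge0$. The posterior odds of $A\ne S$ against $A=S$ are therefore at most $\{1+o_P(1)\}\Xi$, where
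$$
\Xi=\sum_{1\le|B|<K}\int\exp\Big(w^\top v-\frac{\|v\|^2}2+\frac{\|v\|}{\zeta\sqrt\kappa}\Big)\prod_{j\in B}\frac{C\lambda\,1\{\varepsilon<|\theta_j|\le p\}}{2|\theta_j|}\,d\theta_j .
$$

Let $P_S$ be the projection on the columns of $X_S$. The event $\mathcal E'=\{\|X^\top(I-P_S)w\|_\infty\le\zeta\}$ has probability tending to one, and on it $w^\top v\le\zeta\sqrt{k/\kappa}\,\|v\|$. If $\|v\|\ge4\zeta\sqrt{k/\kappa}$, the exponential in $\Xi$ is at most one on $\mathcal E'$. Otherwise its expectation is at most $e^{4\sqrt k/\kappa}$. Consequently,
$$
E(\Xi1_{\mathcal E'})\le(1+C\lambda\log p)^p-1,
$$
which tends to zero by (7). ∎

## A6 Proof of Theorem 3

Condition (C3) holds with $\kappa=1$. By (A11), it suffices to give bounds that are uniform in $t\in J$. Given $t$, the coordinates are independent under the posterior.

Let $j\notin S$. By symmetry, the prior integral of $e^{y_jx-x^2/2}$ over $|x|\le\varepsilon$ is at least $e^{-\varepsilon^2/2}H(t)\ge1/2$. Hence
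$$
\Pi(|\theta_j|>\varepsilon\mid t,y)\le C\lambda\int_{|x|>\varepsilon}e^{y_jx-x^2/2}\frac{dx}{|x|}.
$$
With probability tending to one, $|y_j|\le\zeta$ for all $j\notin S$. The part of the integral with $|x|>4\zeta$ is then at most one. The remaining part has expectation $O(\log p)$. The sum over $j\notin S$ is thus $O_P(p\lambda\log p)=o_P(1)$.

Let $j\in S$, and assume by symmetry that $\theta_j^*>0$. For $x\ge2$,
$$
h\{t+\ell(x)\}\ge c\lambda\{1+\ell(x)/t_p\}^{-C}\ge c\lambda/x .
$$
Comparing the intervals $[-1,1]$ and $[y_j,y_j+1]$ gives, for $y_j\ge2$,
$$
\Pi(|\theta_j|\le1\mid t,y)\le C\lambda^{-1}y_j^2\exp(y_j-y_j^2/2).
$$
Put $z=\sqrt{2\log(1/\lambda)}$, $z'=(1+\delta/2)z$ and $\eta=\max(1,\sqrt{2\log s})\le z$. The right side is at most one at $y_j=z'$, and its logarithmic derivative is at most $-z$ beyond that point. So the posterior probability is at most $e^{-\eta(y_j-z')}$ for every real $y_j$.

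Since $\theta_j^*-z'\ge\eta+\delta z/4$, the sum of these bounds over $j\in S$ has expectation at most
$$
s\exp(-\eta^2/2-\eta\delta z/4)\le e^{-\delta z/4}\to0 .\qquad ∎
$$

## A7 Proof of Theorem 4

Let $G$ be the law of $T=-\log\tau$. Let $\pi_T(x)=h(T+\log|x|)/(2|x|)$ be the density of $\theta_j$ given $T$, which is nonincreasing in $|x|$. Take $s$ signals equal to $\log p$, and put $m=p-s$. With probability tending to one,
$$
\tfrac12\log p\le y_j\le2\log p\qquad(j\in S). \tag{A12}
$$
Define
$$
U(T)=-\log\int e^{-x^2/2}\pi_T(x)\,dx,\qquad M(T)=\prod_{j\in S}\int_{|x|>1}\phi(y_j-x)\pi_T(x)\,dx .
$$
The function $U$ is positive and decreases strictly to zero. Put $W=Me^{-mU}$, and let $Q$ be the probability measure proportional to $W\,dG$.

**Lemma A5.** *For every fixed prior (1) and $\delta=e^{-D}$,*
$$
E\{\Pi(\mathcal O_\delta\mid y)\mid y_S\}\le e^{1/2}\int e^{-m\{U(T-D)-U(T)\}}Q(dT). \tag{A13}
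$$

*Proof.* Divide the numerator and denominator of the posterior by $\prod_{j\notin S}\phi(y_j)$. By symmetry, $\int e^{y_jx-x^2/2}\pi_T(x)\,dx\ge e^{-U(T)}$. So the denominator is at least $\int W\,dG$ for every $y_{S^c}$.

In the numerator, use
$$
1\{\|\theta_{S^c}\|\le\delta\}\le\exp\{1/2-\|\theta_{S^c}\|^2/(2\delta^2)\}
$$
and average over $y_{S^c}$. The result is at most $e^{1/2}\int M(T)e^{-mU(T-D)}G(dT)$. ∎

For each large integer $i$, we choose $p$ and $s$ as follows.

- In part 1, $p=\lceil1/U(i)\rceil$ and $s=1$.
- In part 2, $p=\lceil1/h(i)\rceil$ and $s=8i$. Then $s\le8h^{-1}(1/p)$, and $s=o(p/\log p)$ by Lemma A1.

We claim that, on the event (A12), the following hold in both cases.

(a) $W(i+x)\le C(1+x)^{-2}\inf_{i-1<T\le i}W(T)$ for all $x\ge0$.

(b) For any fixed $x,\Gamma>0$, there are $D$ and $T_0$ such that $m\{U(T-D)-U(T)\}\ge\Gamma$ for all large $i$ and all $T\in[T_0,i+x]$.

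*Verification for part 1.* Since $h(t)=2e^t\pi(e^t)$, Potter's bound gives $h(t')\le Ce^{-b(t'-t)}h(t)$ for $t'\ge t\ge0$. The same inequality follows for $M$. As a function of $e^{-2T}$, $U$ is concave and vanishes at zero. Hence $U(T-x)\le e^{2x}U(T)$ for $x\ge0$. In particular, $mU$ is bounded on $(i-1,i]$, which proves (a).

The tail of $\xi_j^2$ is regularly varying with index $-b$. By Karamata's Tauberian theorem, $1-E\exp(-v\xi_j^2/2)$ is regularly varying at $v=0$ with index $\min(b,1)$. Thus
$$
U(T-D)/U(T)\to e^{2D\min(b,1)}\qquad(T\to\infty).
$$
For $T\le i+x$ we have $mU(T)\ge e^{-2x}/2$. Taking $D$ large proves (b).

*Verification for part 2.* If $Y$ is standard exponential, then $e^{-U(T)}=EH\{T+\frac12\log(2Y)\}$. Differentiating and using (A1) with dominated convergence gives $-U'(T)\sim h(T)$. For $T_0\le T\le i+x$, with $T_0$ and $i$ large,
$$
m\{U(T-D)-U(T)\}\ge mD\,h(i+x)/2\ge D/4 .
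$$
This proves (b).

For $T\ge i-1$, the monotonicity in (C1) gives $-mU'(T)\le3i/T$. In each factor of $M$, the range $|x|>p$ carries a vanishing fraction of the integral, by (A12) and the monotonicity of $\pi_T$. We have $h'(T+\log|x|)<0$ for all $|x|>1$, and $\log p=o(i)$. Lemma A1 therefore gives
$$
(\log M)'(T)\le-s/(2T)=-4i/T .
$$
Hence $(\log W)'(T)\le-i/T$. So $W$ decreases on $[i-1,\infty)$, and
$$
W(i+x)/W(i)\le(1+x/i)^{-i}\le(1+x/2)^{-2}.
$$
This proves (a).

*Conclusion.* We have $M\le1$. On any fixed compact set of values of $T$, (A12) and the polynomial decay of $\pi$ give $M(T)\ge(\log p)^{-Cs}=e^{-o(p)}$.

Suppose first that the support of $G$ has a finite supremum $\bar T$. With $D=2$, the right side of (A13) is at most
$$
\exp[-m\{U(\bar T-2)-U(\bar T-1)\}+o(p)]\to0 ,
$$
so exact selection fails.

Now suppose that the support is unbounded above. For each fixed $T_0$, comparison with a compact subset of $(T_0,\infty)$ of positive mass shows that $Q(T\le T_0)\to0$. The masses $G_i=G((i-1,i])$ tend to zero and are not eventually zero. So there are infinitely many $i$ with $0<G_i=\max_{i'\ge i}G_{i'}$. For these $i$ and every integer $x\ge1$, (a) gives
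$$
Q(T>i+x)\le C\sum_{l>x}l^{-2}\le C/x .
$$
By (b) and (A13), along this sequence,
$$
\limsup E_{\theta^*}\Pi(\mathcal O_\delta\mid y)\le e^{1/2}(C/x+e^{-\Gamma})
$$
for some $\delta=\delta(x,\Gamma)>0$. The right side is less than one for large $x$ and $\Gamma$. ∎

## A8 Proof of Theorem 5

*Sufficiency.* Let $a_k$ be the value of $s_p/p$ at $p=\lceil\exp(2^k)\rceil$. Convergence of the series and monotonicity give $\sum_k2^ka_k<\infty$. Choose $b_k>0$ with $b_k/a_k\to\infty$ and $\sum_{k\ge1}2^kb_k=1$, and set
$$
F(v)=\sum_{k\ge1}b_k\exp(-v/2^k),\qquad h_0(t)=\frac{F(\log t)}t\,1\{t>1\}.
$$
Then $h_0$ is a probability density, and $F$ is decreasing. For each $k$, the terms of $F$ with index below $k$ are eventually negligible, so $\limsup|F'/F|\le2^{-k}$. Hence (C1) holds with $\rho=0$. The density $\pi$ is positive, continuous on $[0,\infty)$ and regularly varying at infinity, so it is heavy-tailed.

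Use the hyperprior (3) with $\nu=1/2$. By (5), $t_p\le p^3$. For $2^k\le\log p<2^{k+1}$,
$$
N_p\sim pF(\log t_p)\ge e^{-6}p\,b_k,\qquad s_p\le p\,a_k .
$$
Thus $s_p=o(N_p)$, and Theorem 3 applies. Its threshold is $O(\sqrt{\log p})$, so the prior selects $s_p$ signals exactly.

*Necessity.* Suppose that a fixed heavy-tailed prior selects $s_p$ signals exactly. We use the notation of Appendix A7, with $1\le s\le\min(s_p,p/2)$. On (A12), monotonicity and the heavy tail of $\pi$ give, for all $T$,
$$
(\log p)^{-Cs}h(T)^s\le M(T)\le h(T)^s .
$$
Moreover,
$$
U(T-1)-U(T)\ge\int\big(e^{-x^2/2}-e^{-e^2x^2/2}\big)\pi_T(x)\,dx\ge c\,h(T).
$$

Take $D=1$ in Lemma A5. For large $p$, exact selection provides some $y_S$ satisfying (A12) for which the left side of (A13) is at least $1/2$. It follows that $Q\{h(T)\le p^{-1/2}\}\ge1/4$. With $V=-\log h\ge0$, this gives
$$
\int_{V\ge(\log p)/2}e^{-sV-mU}dG\ge\frac14(\log p)^{-Cs}\int e^{-sV-mU}dG. \tag{A14}
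$$

Define
$$
\Psi(\sigma,m)=-\frac1m\log\int e^{-m(\sigma V+U)}dG .
$$
This function is finite and nonnegative. It is nonincreasing in $m$, because $L^m(G)$ norms increase with $m$.

Let $\sigma=s/m$ and $0\le\sigma'\le2\sigma/3$. On the set $\{V\ge(\log p)/2\}$, replacing $\sigma$ by $\sigma'$ multiplies the integrand by at least $p^{s/6}$. Hence (A14) yields, for large $p$ and every $m'\ge m$,
$$
\Psi(\sigma',m')\le\Psi(\sigma',m)\le\Psi(\sigma,m)-\frac{\sigma\log p}7 . \tag{A15}
$$

Assume now that $\sum_ps_p/p^2=\infty$. Let $\bar p_k=\sup\{p:s_p\ge2^{-k}p\}$, which may be infinite. Since
$$
\frac{s_p}p\le2\sum_{k\ge0}2^{-k}1\{p\le\bar p_k\},
$$
we have $\sum_k2^{-k}\log\bar p_k=\infty$. Put $p_k=\min\{\bar p_k,\lfloor\exp(2^k)\rfloor\}$. The series $\sum_k2^{-k}\log p_k$ still diverges, because each truncated term is at least $1/2$. It also diverges when restricted to the indices with $p_k\ge4^k$, and we keep only those.

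For these indices, use $p=p_k$ and $s=\lfloor2^{-k}p_k\rfloor\le s_{p_k}$. Then $m_k=\lceil(1-2^{-k})p_k\rceil$ is nondecreasing, and $\sigma_k=s/m_k\sim2^{-k}$. So (A15) applies between any two consecutive large retained indices. Summing these inequalities and using $\Psi\ge0$ gives $\sum_k\sigma_k\log p_k<\infty$, a contradiction. ∎
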